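\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\lt}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{A Fine-Grained Perspective on Optimal Byte-Pair Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byte-pair encoding (BPE) is trained greedily, and greedy training can lose more than half of the attainable compression.
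We study how much time it takes to lose almost nothing.
Consider $M$ merges and a corpus of length $N$, over any alphabet, whose words have length at most $\ell$.
We prove that the merges have at most $(3eN/M)^M$ different outcomes, and we enumerate them in polynomial space.
From this we derive a randomized algorithm that comes within a factor $1\pm\eps$ of the optimal compression utility, or of the optimal token count, in time $(\min\{\ell,M\}/\eps)^{O(M)}\poly(N)$.

We prove matching lower bounds under the randomized Gap Exponential Time Hypothesis, for unrestricted alphabets.
For fixed $\ell\ge4$ and fixed small $\eps$, the best base of the exponential is $(\ell/\eps)^{\Theta(1)}$.
On a single unsegmented string, a small constant $\eps$ already costs $M^{\Theta(M)}$.
The same construction shows, unconditionally, that on some strings every near-optimal merge sequence has total backward curvature $\Omega(M^{1/4})$.
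\end{abstract}

\section{Introduction}

Byte-pair encoding \citep{gage,sennrich} supplies the vocabulary of most language models.
\citet{zouhar} cast its training as an optimization problem: given a text of length $N$, choose $M$ merges that save as many symbols as possible.
They bounded the loss of the greedy algorithm in terms of the total backward curvature of an optimal solution, estimated this quantity at $2.5$, and asked for a formal bound on it.
They also gave an exact algorithm, which is a pruned search through up to $N^M$ merge sequences.

Much has since been learned about polynomial time.
The problem is NP-complete \citep{whittington} and APX-complete \citep{kozma}, and it remains NP-complete on binary corpora \citep{kastreva25}.
With non-overlapping pair counts, the worst-case ratio of the greedy algorithm is exactly $(1-e^{-2})/2\approx0.43$ \citep{kozma,baligaA}.
Unless $\mathrm{P}=\mathrm{NP}$, the final token count cannot be approximated within $o(N/\log N)$ \citep{baligaB}; see also \citet{kastreva26}.
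These results leave open how expensive a nearly optimal merge sequence is.
The closest algorithms we know are those of \citet{ion}, who treat a different model, in which a vocabulary is chosen directly and without merges.
They give exact exponential algorithms and, for fixed alphabets, an approximation scheme for the savings.

We answer the question for merge sequences, up to constants in the exponent and under standard hypotheses.
We first show that $M$ merges can produce only $(3eN/M)^M$ different results, which is sharp up to a factor $2^{O(M)}$ (\S\ref{sec:exact}).
On a text of length $O(M)$ this bound is single-exponential, although $M$ merges may have $M!$ orderings.
We can therefore afford to solve small samples exactly.
This leads to a randomized approximation scheme, for both objectives and every alphabet, with runtime
\begin{equation}\label{eq:main}
\bigl(\min\{\ell,M\}/\eps\bigr)^{O(M)}\poly(N),
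\end{equation}
where $\ell$ is the length of the longest word (\S\ref{sec:scheme}).

One might expect the word length in \eqref{eq:main} to be an artifact of the analysis.
Our main lower bound shows that it is necessary (\S\ref{sec:lower}).
A merge sequence can carry one bit along a word and compute with it, and we build corpora on which every near-optimal sequence must do so.
Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) and let the alphabet grow.
Then the cost is $(\ell/\eps)^{\Omega(M)}$ for fixed $\ell\ge4$ and fixed small $\eps$, and it is $M^{\Omega(M)}$ for a single string and a small constant $\eps$.
Under the weaker ETH, the exponent of our exact algorithm is optimal up to a constant, and exact training costs $M^{\Omega(M)}$ even on binary corpora.

Two consequences deserve mention.
First, splitting text into words of bounded length, a common preprocessing step, changes the worst-case cost of near-optimal training from $2^{\Theta(M\log M)}$ to $2^{\Theta(M)}$, under Gap-ETH and for unrestricted alphabets.
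Second, and unconditionally, total backward curvature has no constant bound, even if one may measure it at the most favorable near-optimal sequence.

\section{Formalizing the Training Problem}\label{sec:formal}

\subsection{A Worked Example}\label{sec:example}

Apply the merges $\langle[a,b],[b,c],[c,d],[d,e],[e,f]\rangle$, in this order, to two words:
\begin{center}
\begin{tabular}{rl}
\toprule
word & tokens\\
\midrule
\texttt{abcdef} & \texttt{ab cd ef}\\
\texttt{bcdef} & \texttt{bc de f}\\
\bottomrule
\end{tabular}
\end{center}
Each merge after the first takes place exactly when the previous one does not.
The fate of the last letter thus reveals whether the first letter was present.
Such cascades are known from work on incremental tokenization \citep{berglund,nidhogg}.
We will see that they also govern the cost of training.

\subsection{Merges and Corpora}

We use the formalism of \citet{zouhar}, extended to lists of strings.

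\begin{definition}
A \textbf{token} is a letter or a \textbf{merge} $[A,B]$ of two tokens.
Its \textbf{yield} is the string that it spells.
The \textbf{seam} of $[A,B]$ is the pair formed by the last letter of $A$ and the first letter of $B$.
A sequence of merges is \textbf{valid} if each operand is a letter or an earlier merge.
\end{definition}

All merge sequences below are valid.
A \textbf{corpus} $X$ is a list of nonempty strings, called \textbf{words}, with repetitions allowed.
Its total length is $N$, and its longest word has length $\ell$.
A single string is a corpus with one word.

Applying $[A,B]$ replaces adjacent tokens $A,B$ by $[A,B]$, from left to right in each word.
A merge \textbf{fires} wherever it makes a replacement, and each replacement \textbf{erases} one boundary between letters.
Applying a sequence $\bmu$ produces a forest whose roots are the final tokens.
We write $L_X(\bmu)$ for the number of roots and $\kappa_X(\bmu)=N-L_X(\bmu)$ for the \textbf{compression utility}.
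For a pair of letters $\pi$, let $g(\pi)$ be the largest number of disjoint occurrences of $\pi$ in $X$.
Left-to-right replacement attains this number.

The following facts are elementary; for (2) and (3), see also \citet{baligaA}.

\begin{lemma}\label{lem:basic}
Let $\bmu$ be a merge sequence.
\begin{enumerate}
\item A repetition of an earlier merge never fires.
\item A merge with seam $\pi$ fires at most $g(\pi)$ times.
\item Cutting a word at a boundary that $\bmu$ does not erase leaves the forest unchanged.
\item Joining the words into one string, with a different new separator letter between each two, changes the utility of $\bmu$ by at most $(\ell+1)|\bmu|$. This holds even if $\bmu$ uses the separators.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) No adjacent $A,B$ remain after $[A,B]$ is applied.
Every later adjacency involves a newly created token, and by induction no further $A$ or $B$ is created.
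(2) The replacements use disjoint occurrences of $\pi$.
(3) No replacement crosses the boundary, so every scan reaches the token after it without having consumed it.
(4) A merge containing a separator fires at most once.
Hence at most $|\bmu|$ words lose a boundary with a separator, and (3) applies to all others.
A word has at most $\ell+1$ boundaries inside it or next to it.
\end{proof}

\subsection{The Optimization Problem}

Given a budget $1\le M\le N$, let $\kappa^\star$ be the largest utility of a sequence of at most $M$ merges, and let $L^\star=N-\kappa^\star$.

\begin{definition}
A sequence $\bmu$ of at most $M$ merges is \textbf{$\eps$-optimal for utility} if $\kappa_X(\bmu)\ge(1-\eps)\kappa^\star$.
It is \textbf{$\eps$-optimal for length} if $L_X(\bmu)\le(1+\eps)L^\star$.
\end{definition}

Either condition implies $L_X(\bmu)\le L^\star+\eps N$.
Our lower bounds use only this consequence.

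\section{An Exact Algorithm}\label{sec:exact}

Many merge sequences produce the same forest.
\citet{zouhar} prune some of them by comparing consecutive merges.
We use sleep sets, a device from model checking \citep{godefroid}, and analyze them by amortizing over the text.

The search keeps a current forest, initially the bare letters, and a set of \textbf{sleeping} token pairs, initially empty.
A branch ends when it has made $M$ merges or when all pairs of adjacent roots are asleep.
It then outputs its merge sequence.
Otherwise, it picks a pair that occurs among adjacent roots and is awake, and it branches on whether to merge that pair now.
\begin{itemize}
\item \textbf{Yes:} apply the merge, and wake every pair that loses an occurrence.
\item \textbf{No:} put the pair to sleep.
\end{itemize}

We will twice use the following count.
If each branch of a binary decision tree asks at most $q\ge M$ questions and answers yes at most $M$ times, then the number of leaves is at most
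\begin{equation}\label{eq:tree}
\sum_{i\le M}\binom{q}{i}\le(eq/M)^M.
\end{equation}

\begin{theorem}\label{thm:exact}
The search outputs at most $(3eN/M)^M$ sequences.
For every $\bmu$ with $|\bmu|\le M$, some output has length at most $|\bmu|$ and produces the same forest as $\bmu$.
Hence an optimal sequence can be found in time $(3eN/M)^M\poly(N)$ and polynomial space.
\end{theorem}

\begin{proof}
\emph{Size.}
Fix a branch.
Each merge on it creates a token not seen before, by Lemma~\ref{lem:basic}(1).
So once a pair has appeared, its set of occurrences can only shrink.
Between two questions about a pair, that pair loses an occurrence, and we charge the earlier question to this occurrence.
We charge the last question about a pair to any occurrence present at that time.
No occurrence is charged twice.
There are fewer than $N$ occurrences initially, and each of the fewer than $N$ replacements creates at most two.
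Thus \eqref{eq:tree} applies with $q=3N$.

\emph{Completeness.}
Remove repetitions from $\bmu$, and let $F$ be its forest.
Write $G\le F$ if every node of the forest $G$ is a node of $F$, at the same position.
Call a pair \emph{admissible} at $G\le F$ if it occurs among adjacent roots of $G$ and merging it gives a forest $G'\le F$.

We claim that an admissible pair exists whenever $G\ne F$.
Let $[A,B]$ be the first merge of $\bmu$ that creates a node missing from $G$, and let $F'$ be the forest just before that merge.
Then $F'\le G$, and the two children of the missing node are adjacent roots of $G$.
Every root of $G$ labeled $A$ or $B$ is also a root of $F'$.
If $A\ne B$, it follows that $\bmu$ merges all adjacent roots $A,B$ of $G$.
If $A=B$, then $\bmu$ splits each maximal run of $A$'s in $F'$ into pairs, possibly followed by one unpaired token.
Both members of such a pair are roots of $G$, or neither is.
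So each maximal run in $G$ consists of whole pairs, possibly followed by the unpaired token, and left-to-right replacement agrees with $\bmu$.
This proves the claim.

Now follow the branch that answers yes exactly for admissible pairs.
Admissibility depends only on the occurrences of the pair, so no sleeping pair is admissible.
The merges on this branch are distinct members of $\bmu$.
If the current forest is not $F$, the claim provides one more such merge, and it is awake.
The branch therefore ends at $F$.
\end{proof}

On a string of $N>M$ distinct letters, any $M$ boundaries can be erased.
This gives at least $((N-1)/M)^M$ forests, so the count is sharp up to $2^{O(M)}$.

\section{An Approximation Scheme}\label{sec:scheme}

\begin{theorem}\label{thm:scheme}
Let $0<\eps\le1/2$.
For either objective and over any alphabet, a randomized algorithm finds an $\eps$-optimal sequence with probability at least $2/3$ in time $(\min\{\ell,M\}/\eps)^{O(M)}\poly(N)$.
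\end{theorem}

We first obtain the bound in terms of $\ell$ and then remove the dependence on long words.

\subsection{Short Words}

Uniform sampling alone does not suffice, because $\kappa^\star$ may be tiny compared with $N$.
We first guess the part of the corpus in which the merges interact, and we sample from that part.
The rest of the budget can be spent greedily.

We need the net theorem in the following form \citep{blumer}.
Suppose that a family of subsets of a finite probability space induces at most $\Pi$ subsets on any $2t$ points, where $t\ge8/\zeta$.
Then the probability that $t$ independent points all avoid some member of measure greater than $\zeta$ is at most $2\Pi\,2^{-\zeta t/2}$.

\begin{proposition}\label{prop:short}
With probability at least $2/3$, a sequence of at most $M$ merges with utility at least $(1-9\eps)\kappa^\star$ can be found in time $(\ell/\eps)^{O(M)}\poly(N)$.
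\end{proposition}

\begin{proof}
Assume $\ell\ge2$.
Let $P$ be the sum of the $M$ largest values of $g$.
Let $\mathcal H$ consist of the $\lceil M/\eps\rceil$ letter pairs with largest $g$, padded with absent pairs if necessary.
Let $g_0$ be the least value of $g$ on $\mathcal H$.

A token with $j\ge2$ letters touches at most $j+1\le3(j-1)$ occurrences of letter pairs.
So after any $M$ merges, all but $3\kappa^\star$ of these occurrences still consist of two unmerged letters.
Merging the top $M$ pairs shows that $P\le3\kappa^\star$.
Averaging over $\mathcal H$ shows that, after any sequence of fewer than $M$ merges, a greedy merge gains at least
\begin{equation}\label{eq:fill}
g_0-3\eps\kappa^\star/M.
\end{equation}

\emph{Guessing a core.}
Let $\bmu^\star$ be optimal and put $\vartheta=\eps P/(M\ell)$.
Start with an empty sublist $Y$ of the corpus.
While some unasked letter pair lies in $\mathcal H$ or has at least $\vartheta$ occurrences in $Y$, branch on whether it is a seam of $\bmu^\star$.
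On a yes, add to $Y$ all words containing it.
Allow at most $M$ answers yes.

At most $g(\pi)$ words contain a pair $\pi$.
So on every branch, $Y$ has at most $P$ words and at most $\ell P$ letters.
Hence there are at most $|\mathcal H|+M\ell^2/\eps$ questions, and \eqref{eq:tree} gives $(\ell/\eps)^{O(M)}$ leaves.

Consider the truthful leaf.
Delete from $\bmu^\star$ every merge whose seam was never asked, and every merge built from such a merge.
Call the result $\bnu^\star$, and put $\rho=M-|\bnu^\star|$.
At most $M\vartheta$ words of $Y$ contain an unasked seam of $\bmu^\star$, and the two sequences agree on the other words of $Y$.
Outside $Y$, only merges with unasked seams can fire.
There are at most $\rho$ of them, and each fires at most $g_0$ times.
Therefore
\begin{equation}\label{eq:core}
\kappa^\star\le\kappa_Y(\bnu^\star)+\eps P+\rho g_0.
\end{equation}

\emph{Sampling.}
Put $\zeta=\eps/\ell$ and $t=\lceil100M/\zeta^2\rceil$.
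At each leaf, draw $t$ words independently and uniformly from $Y$, and run the search of \S\ref{sec:exact} on them.
If $Y$ is empty, use the empty sequence instead.
Extend each output greedily on $X$ to at most $M$ merges, and return the best sequence found.
Each search has at most $(3et\ell/M)^M=(\ell/\eps)^{O(M)}$ outputs.

At the truthful leaf, associate with each sequence of at most $M$ merges the set of words of $Y$ on which its forest differs from that of $\bnu^\star$.
By Theorem~\ref{thm:exact}, these sets induce at most $(6et\ell/M)^M$ subsets on any $2t$ words.
The failure probability in the net theorem is thus at most $2(1700\,\zeta^{-3}2^{-50/\zeta})^M<1/3$.

Some output $\bnu$ has $|\bnu|\le|\bnu^\star|$ and agrees with $\bnu^\star$ on the sample.
Barring failure, the two differ on at most $\zeta P$ words of $Y$, so $\kappa_Y(\bnu)\ge\kappa_Y(\bnu^\star)-\eps P$.
At least $\rho$ merges remain in the budget.
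By \eqref{eq:fill} and \eqref{eq:core}, the extension of $\bnu$ has utility at least $\kappa^\star-2\eps P-3\eps\kappa^\star\ge(1-9\eps)\kappa^\star$.
\end{proof}

\subsection{Long Words}

Cutting a word can start a cascade, but the effect on the token count is polynomial in $M$.
\citet{nidhogg} studies the effect of edits in more detail.
We need only the following bound.

\begin{lemma}\label{lem:cut}
For any sequence of at most $M$ merges, cutting one word in two changes the token count by at most $\Gamma=2(M+1)^2$.
\end{lemma}

\begin{proof}
See App.~\ref{app:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Suppose that $\ell\le M$.
For utility, rescale $\eps$ in Proposition~\ref{prop:short}.
For length, note that $L^\star\ge N/\ell$, so a sequence that is $(\eps/\ell)$-optimal for utility is $\eps$-optimal for length.

Now suppose that $\ell>M$.
For utility, put $B=\lceil\Gamma/\eps\rceil$.
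Form $X'$ from $B$ copies of $X$, cutting the words of the $j$th copy after every position congruent to $j$ modulo $B$.
Each boundary is cut in exactly one copy.
For a given $\bmu$ of length at most $M$, make the cuts at unerased boundaries first, which changes nothing.
Applying Lemma~\ref{lem:cut} to the remaining $\kappa_X(\bmu)$ cuts gives
\[
|\kappa_{X'}(\bmu)-B\kappa_X(\bmu)|\le\Gamma\kappa_X(\bmu)\le\eps B\kappa_X(\bmu).
\]
So a sequence that is $\eps$-optimal on $X'$ is $3\eps$-optimal on $X$.
Apply Proposition~\ref{prop:short} to $X'$, whose words have length $O(M^2/\eps)$, and rescale $\eps$.

For length, put $K=2M+\lceil4M\Gamma/\eps\rceil$ and try all $(K+M)^{O(M)}$ sequences over the $K$ most frequent letters.
This is exact if there are at most $K$ letters.
Otherwise, let $f$ be the $K$th largest letter frequency.
An optimal sequence uses at most $2M$ letters, so $L^\star\ge(K-2M)f$.
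Delete its merges that contain a letter outside the top $K$.
This has the same effect as cutting on both sides of each occurrence of those letters.
There are at most $4Mf$ such cuts, so the loss is at most $4Mf\Gamma\le\eps L^\star$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

A \textbf{formula} is a CNF with $n$ variables and at most three variables per clause, in which each variable occurs in between $1$ and $D$ clauses.
Here $D$ is a constant, so the number of clauses is $m=\Theta(n)$.
The formula is \textbf{$\delta$-far} if every assignment violates at least $\delta m$ clauses.

We use two hypotheses, both for bounded-error randomized algorithms and in their standard bounded-occurrence form.
\textbf{ETH} \citep{ipz} says that, for some $D$ and $\eta>0$, satisfiability cannot be decided in time $O(2^{\eta n})$.
\textbf{Gap-ETH} \citep{dinur,mr} says the same about distinguishing satisfiable formulas from $\delta$-far ones, for some $\delta\in(0,1/2]$.

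Our reductions let $O(1)$ merges encode about $b$ variables, where $b$ is a parameter.
Grouping of this kind is standard \citep{traxler,lms}.
Hidden constants depend only on $D$ and $\delta$, and never on $b$.

\subsection{The Cost of Accuracy}

\begin{proposition}\label{prop:four}
For $1\le b\le m$, a formula can be converted in time $2^{O(b)}\poly(n)$ into a corpus with $\ell\le4$, a budget $M=2\lceil m/b\rceil+1$ with $N\le2^{O(b)}M$, and a threshold $L_0$, with the following properties.
The formula is satisfiable if and only if $L^\star\le L_0$.
If it is $\delta$-far, then $L^\star\ge L_0+2^{-O(b)}N$.
The same holds with a single string in place of the corpus.
\end{proposition}

\begin{proposition}\label{prop:binary}
Satisfiability of a formula reduces in polynomial time to computing $L^\star$ for a binary corpus with $M=O(n/\log n)$.
\end{proposition}

Both are proved in App.~\ref{app:short}.

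\begin{theorem}\label{thm:eth}
Under ETH there is a $c>0$ such that no algorithm finds an optimal sequence
\begin{enumerate}
\item in time $R^{cM}\poly(N)$ on strings with $N\le RM$, for any sufficiently large constant $R$;
\item in time $f(M)N^{cM}\poly(N)$ on all strings, for any function $f$; or
\item in time $M^{cM}\poly(N)$ on binary corpora.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), use Proposition~\ref{prop:four} with the largest $b$ that guarantees $N\le RM$, so that $b=\Omega(\log R)$.
For (2), use $b=\lceil m/k\rceil$ for a large constant $k$.
Then $f(M)$ is bounded and $N=2^{O(n/k)}$.
For (3), use Proposition~\ref{prop:binary}.
Each algorithm would decide satisfiability in time $2^{O(cn)}\poly(n)$, which contradicts ETH for small $c$.
\end{proof}

Exhaustive search over an alphabet $\Sigma$ examines at most $(|\Sigma|+M)^{2M}$ sequences of length $M$, so part (3) is tight.
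\citet[Prop.~5.1]{zouhar} state the smaller count $O(|\Sigma|^{2M})$.
The last step of their estimate does not hold, and part (3) shows that under ETH no algorithm achieves the corresponding runtime on corpora.

\subsection{The Cost of Long Words}

The gap in Proposition~\ref{prop:four} shrinks exponentially with $b$.
Our main construction keeps the gap constant and lets the words grow instead.

\begin{proposition}\label{prop:wave}
Fix $D$ and $\delta\in(0,1/2]$.
There is an $\eps_1>0$ with the following property.
For large $n$ and $1\le b\le\frac14\log_2n$, a formula can be converted in time $n^{O(2^b)}$ into a corpus $X$ with $\ell=O(2^b)$, a budget $M=\Theta(n/b)$, and a threshold $L_0$, such that:
\begin{enumerate}
\item if the formula is satisfiable, then $L^\star\le L_0$;
\item if it is $\delta$-far, then $L^\star\ge L_0+\eps_1N$;
\item there is a sequence $\bnu$ with $|\bnu|\le M$ and $0<\kappa_X(\bnu)\le2^{-b}N$ such that $L_X(\bnu\bmu)\ge L_0+\eps_1N$ whenever $|\bmu|\le M$.
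\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:wave}, and we describe the idea here.
A cascade as in \S\ref{sec:example} carries a bit along each word.
In the first part of the word, merges that encode an assignment flip the bit so that it predicts a hidden label.
The much longer second part compresses better, at every position, when the prediction is right.
One correct prediction is thus worth a constant fraction of the word.

The difficulty is that the second part must itself be correlated with the label.
A tokenizer might read the label from there and ignore the formula.
We prevent this by making each position a weak signal and by allowing only one bit to pass between positions.
One bit of memory cannot accumulate weak evidence, however long the word is.

\begin{theorem}\label{thm:gap}
Under Gap-ETH there are $c,\eps_0>0$ such that the following hold for both objectives, with the alphabet part of the input.
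\begin{enumerate}
\item For any fixed $\ell\ge4$ and $0<\eps\le\eps_0$, no algorithm finds an $\eps$-optimal sequence in time $(\ell/\eps)^{cM}\poly(N)$ on corpora whose words have length at most $\ell$.
\item No algorithm finds an $\eps_0$-optimal sequence in time $M^{cM}\poly(N)$ on single strings.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\eps_0\le\eps_1/4$ sufficiently small.

(1) If $\ell\le1/\eps$, use Proposition~\ref{prop:four} with the largest $b$ that guarantees a gap above $\eps N$.
Otherwise $\ell>1/\eps_0$, and we use Proposition~\ref{prop:wave} with the largest $b$ that guarantees words of length at most $\ell$.
In both cases $b$ is a constant and $b=\Omega(\log(\ell/\eps))$.
An $\eps$-optimal sequence separates satisfiable formulas from $\delta$-far ones.
Since $M=O(n/b)$, it would be found in time $2^{O(cn)}\poly(n)$.

(2) Use Proposition~\ref{prop:wave} with $b=\lfloor\frac14\log_2n\rfloor$.
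Repeat the corpus $R=\poly(n)$ times and join its words into a string of length at most $2RN=2^{o(n)}$.
For large enough $R$, Lemma~\ref{lem:basic}(4) leaves a gap of $(\eps_1-o(1))RN$.
Since $M\log M=O(n)$, the algorithm would solve the gap problem in time $2^{O(cn)+o(n)}$.
\end{proof}

\subsection{Total Backward Curvature}

\citet{zouhar} define the total backward curvature of an optimal sequence $\bmu$ as
\[
\sigma(\bmu)=\max_{|\bnu|\le M,\ \kappa(\bnu)>0}\left\{1-\frac{\kappa(\bnu\bmu)-\kappa(\bmu)}{\kappa(\bnu)}\right\}.
\]
Their guarantee for the greedy algorithm is $(1-e^{-\sigma})/\sigma$.
One could hope that every string has at least one near-optimal sequence of small curvature.
This is false.

\begin{theorem}\label{thm:curv}
There is an $\eps_2>0$ such that, for infinitely many $M$, there is a string on which every $\eps_2$-optimal sequence $\bmu$ has $\sigma(\bmu)=\Omega(M^{1/4})$.
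\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:wave} to $n$ unit clauses on distinct variables, with $D=1$, $\delta=1/2$ and $b=\lfloor\frac14\log_2n\rfloor$.
Repeat the corpus $R$ times and join it as above, and put $\eps_2=\eps_1/4$.
Parts (1) and (3) give $\kappa(\bmu)-\kappa(\bnu\bmu)\ge(\eps_1/2-o(1))RN$, whereas $\kappa(\bnu)\le(2^{-b}+o(2^{-b}))RN$ for large $R$.
Hence $\sigma(\bmu)=\Omega(2^b)=\Omega(M^{1/4})$.
\end{proof}

\section{Conclusion}

We bounded the number of outcomes of $M$ merges by $(3eN/M)^M$ and turned this bound into an exact algorithm and an approximation scheme.
For unrestricted alphabets, their exponents are optimal up to constants under ETH and Gap-ETH, respectively.
The cascades that make long words expensive also make total backward curvature unbounded.
It remains open whether ETH alone implies Theorem~\ref{thm:gap}, and what it costs to approximate the token count on a fixed alphabet.

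\section{Limitations}

Our algorithms are exponential in $M$ and are not practical at current vocabulary sizes.
We do not determine the constants in the exponents, and the accuracies $\eps_0$ and $\eps_2$ are small.
The strings in Theorems~\ref{thm:gap}(2) and~\ref{thm:curv} are artificial and have length superpolynomial in $M$.
The binary lower bound concerns exact training on lists of words.
All other lower bounds use growing alphabets.
For approximating utility this is unavoidable, because on a fixed alphabet the greedy ratio tends to $1$ as $M$ grows \citep{baligaC}.

\appendix

\section{Proofs}

\subsection{Cutting a Word}\label{app:cut}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We compare the runs on $uv$ and $u\#v$, where $\#$ is a new letter.
We maintain factorizations of the two current token sequences of the form
\[
c_0d_1c_1\cdots d_rc_r\qquad\text{and}\qquad c_0d'_1c_1\cdots d'_rc_r.
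\]
The \emph{blocks} $c_i$ are common to both, and each inner block $c_1,\dots,c_{r-1}$ is a power of a single token.
The \emph{weight} is the total length of the \emph{gaps} $d_i$ and $d_i'$.
When an inner block becomes empty, we fuse the gaps beside it.
Initially $r=1$ and the weight is $1$.
We show that a merge $[A,B]$ increases $r$ by at most $1$ and the weight by at most $4r+2$.

Suppose that $A\ne B$.
If a block begins with $B$ just after a gap, or ends with $A$ just before a gap, move that one token into the gap.
This adds at most $4r$ to the weight.
Now no occurrence of $AB$ crosses the border of a nonempty block.
So the merge acts on each factor separately and leaves the inner blocks unchanged.

Suppose that $A=B$.
Split off the leading run of $A$'s in $c_r$, if any, as a new inner block followed by an empty gap.
The last block now behaves identically in both sequences.
So does $c_0$, once a final $A$ that is not paired within $c_0$ has been moved into the gap.
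That move adds at most $2$ to the weight.
In either sequence, an inner block $A^j$ contains at least $\lfloor(j-1)/2\rfloor$ consecutive replaced pairs.
Keep that many new tokens as the block, and move the remaining tokens, at most two in each sequence, into the gaps.
Other inner blocks are unaffected.
There are at most $r$ inner blocks, so this adds at most $4r$.

The final weight is at most $1+\sum_{r=1}^M(4r+2)=\Gamma-1$.
It bounds the difference between the two token counts, and discarding $\#$ adds $1$.
\end{proof}

\subsection{Four-Letter Words and Binary Corpora}\label{app:short}

Both reductions use the consistency graph of \citet{fglss}.
Split the clauses into $k=\lceil m/b\rceil$ groups of size at most $b$.
A vertex is a group together with an assignment to its variables that satisfies it.
Two vertices are adjacent if they disagree on a variable.

The graph $G=(V,E)$ has $|V|\le8^bk$ and maximum degree $\Delta\le3bD8^b$.
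Its independence number satisfies $\alpha(G)\le k$, with equality exactly when the formula is satisfiable.
If the formula is $\delta$-far, the groups missed by an independent set contain at least $\delta m$ clauses.
In that case $\alpha(G)\le(1-\delta/2)k$.

\begin{proof}[Proof of Proposition~\ref{prop:four}]
We adapt the $\#\#$ gadget of \citet{kozma}.
Put $H=\max\{\Delta,5\}$ and $M=2k+1$.
The corpus contains
\begin{itemize}
\item $x_u\#\#y_u$ for every vertex $u$;
\item $x_u\#y_v$ for every ordered pair $(u,v)$ of adjacent vertices;
\item $H-\deg u$ copies each of $x_u\#$ and $\#y_u$, for every vertex $u$;
\item $H$ copies of $\#\#$.
\end{itemize}
For the single-string version, join the words with distinct separators.
In both versions $N\le2^{O(b)}k$.

Suppose that $S$ is an independent set of size $k$.
Apply $[x_u,\#]$ and $[\#,y_u]$ for all $u\in S$, and then $[\#,\#]$.
The utility is $|V|+HM+k$.

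Conversely, take any sequence $\bmu$ of at most $M$ merges.
Let $S$ be the set of $u$ with $[x_u,\#]$ in $\bmu$, and $S'$ the set of $u$ with $[\#,y_u]$ in $\bmu$.
Any merge other than these and $[\#,\#]$ fires at most once, because its yield occurs at most once.
If it fires, the erased boundary lies inside or next to exactly one word.
Credit the merge with all boundaries inside or next to that word, of which there are at most $5\le H$.

Consider the words not credited in this way.
The word $x_u\#\#y_u$ saves at most $2$ if $u\in S\cap S'$, and at most $1$ otherwise.
The word $x_u\#y_v$ saves at most $1$, and saves nothing unless $u\in S$ or $v\in S'$.
Let $e(S,S')$ count the adjacent ordered pairs in $S\times S'$.
Summing over all words gives
\[
\kappa(\bmu)\le|V|+HM+|S\cap S'|-e(S,S')\le|V|+HM+\alpha(G).
\]
The last step deletes one endpoint of each edge inside $S\cap S'$.
Take $L_0=N-|V|-HM-k$.
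\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
As in \citet{kastreva25}, we force the vocabulary by repeating words.
Take $b=\lfloor\frac14\log_2n\rfloor$, so that $|V|\le k^2$ for large $n$.
We may assume $|V|\ge k$, since otherwise the formula is unsatisfiable.

Define \emph{codes} $\code{i}=10^i$ for $1\le i\le2k+1$, and write $h=\code{2k+1}$.
Give the vertices distinct names $w_u=\code{i}\code{j}$ with $i\le k<j\le2k$.
The $4k+1$ \emph{required} words are the codes and the \emph{links} $h\code{i}$ and $\code{j}h$, for $i\le k<j\le2k$.
The \emph{light} words are one word $w_uhw_v$ for each edge and $\Delta-\deg u$ copies of each $w_u$.
Let $H$ be their total length plus one.
The corpus consists of the light words and of \emph{heavy} words: $2H$ copies of each required word and $H$ further copies of each name.
Put $M=5k+1$.

For a set $S$ of $k$ vertices, let $\bmu_S$ first build the codes by appending zeros, then the names in $S$, and then the links.
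A heavy word costs at least one token, and at least two if it is not a yield.
The sequence $\bmu_S$ meets these bounds.
If the yields of a sequence are not exactly the required words and $k$ names, it pays at least $H$ more on the heavy words, and so it is not optimal.

Consider an optimal sequence, and let $S$ be the set of vertices whose names are yields.
Every yield begins with a $1$ and contains at most two $1$s.
An edge word contains five $1$s, so it needs at least three tokens.
If it has exactly three, each begins with a $1$, and two of them consist of two whole codes.
Two disjoint adjacent pairs among five codes include the first or the last pair.
So an edge word needs four tokens unless an endpoint lies in $S$.

The sequence $\bmu_S$ meets these bounds too.
The light words then cost
\[
4|E|+2\sum_u(\Delta-\deg u)-k\Delta+e(S),
\]
where $e(S)$ is the number of edges inside $S$.
Hence $L^\star$ reveals whether $\alpha(G)=k$.
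\end{proof}

\subsection{Long Words}\label{app:wave}

We begin with a lemma on one-bit memory.
It is a quantitative form of a phenomenon known from finite-memory hypothesis testing \citep{hellman,koplowitz}.
A \emph{sign} is an element of $\{+1,-1\}$.

\begin{lemma}\label{lem:memory}
Let $\Lambda$ be a uniform sign and $s$ a random sign.
Let $C$ be independent of $s$ given $\Lambda$.
Suppose that, given $\Lambda$, the law of $C$ has density $1+\gamma\Lambda\tau(C)$ with respect to a fixed law under which $\tau(C)$ is a uniform sign.
Then every sign $s'=F(s,C)$ satisfies
\[
|\E[\Lambda s']|\le\max\{|\E[\Lambda s]|,\,2|\gamma|\}.
\]
\end{lemma}

\begin{proof}
Write $F(s,C)=A(C)s+B(C)$, where $|A|+|B|=1$.
Let $\E_0$ denote expectation under the fixed law, and put $a=\E_0A$.
Then
\[
\E[\Lambda s']=a\,\E[\Lambda s]+\gamma\,\E[s]\,\E_0[\tau A]+\gamma\,\E_0[\tau B].
\]
We have $|\E_0[\tau B]|\le1-\E_0|A|\le1-|a|$.
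Let $\iota$ be a sign with $\iota a=|a|$.
Then $|\E_0[\tau A]|=|\E_0[\tau(A-\iota)]|\le\E_0|A-\iota|=1-|a|$.
Hence $|\E[\Lambda s']|\le|a|\,|\E[\Lambda s]|+(1-|a|)\,2|\gamma|$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:wave}.

\subsubsection*{The Construction}

\paragraph{A random test.}
Write assignments as $x\in\{\pm1\}^n$, with $+1$ for true.
Let $\sat(x)$ be the fraction of clauses that $x$ satisfies.
Draw a set $S$ of variables and a sign $\theta$ as follows.
With probability $1/2$, take $S=\emptyset$ and $\theta=1$.
Otherwise, choose a uniform clause and a uniform subset of its literals.
Let $S$ be their variables, and let $\theta=-(-1)^q$, where $q$ of the chosen literals are positive.

The indicator that a clause is violated is $\prod(1-\lambda)/2$, where $\lambda$ ranges over the values of its literals.
Expanding this product gives
\begin{equation}\label{eq:test}
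\E\Bigl[\theta\prod_{v\in S}x_v\Bigr]=\sat(x)/2.
\end{equation}
Draw an independent uniform sign $\xi$, and call $\Lambda=\xi\theta$ the \emph{label}.

\paragraph{Parameters.}
Color the variables with $\chi=2D+1$ colors so that variables in a common clause have different colors.
Split each color class into \emph{blocks} of at most $b$ variables, using at most $k=\lceil n/b\rceil+\chi$ blocks in total.
Put
\[
r=\lceil\sqrt k\rceil,\quad Q=2\lceil k/2^b\rceil,\quad T_0=\chi2^b,\quad T=\lceil4000/\delta\rceil T_0,\quad J=T_0+T.
\]
Give the blocks distinct \emph{addresses} in $\{1,\dots,r\}^2$.
Since $2^b\le n^{1/4}$, we have $r\le Q$ for large $n$, and $T/r\to0$ uniformly in $b$.

\paragraph{The main word.}
The main word is the random string
\[
\lt u_0\,\lt p_0\,\lt v_0\;C_1\;\lt u_1\,\lt p_1\,\lt v_1\;C_2\;\cdots\;\lt u_{J-1}\,\lt p_{J-1}\,\lt v_{J-1}\;C_J\;\lt u_J,
\]
with $\lt u_0$ omitted if $\xi=-1$.
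Different positions use disjoint alphabets, and we drop position indices when they are clear.
The \emph{junctions} $\lt u_i,\lt v_i$ are fixed letters.
Each \emph{spacer} $\lt p_i$ is uniform among $Q$ letters.
The \emph{cells} $C_i$ are of two kinds.
Given $(S,\theta,\xi)$, all spacers and cells are drawn independently.

The first $T_0$ cells are \emph{test cells}.
They are indexed by pairs $(j,\omega)$, where $j$ is a color and $\omega\in\{\pm1\}^b$.
The cells of each color are consecutive.
Each test cell has the form $\lt a_\alpha\lt o\,\lt c_\beta$.
Suppose that $S$ contains a variable of color $j$, that it is the $t$th variable of its block, and that $\omega_t=-1$.
Then $(\alpha,\beta)$ is the address of that block.
In all other cases, $(\alpha,\beta)$ is uniform in $\{r+1,\dots,2r\}^2$.

The last $T$ cells are \emph{payoff cells}.
For $i>T_0$, put $\Lambda_i=(-1)^{i-T_0-1}\Lambda$.
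Draw a sign $\tau_i$, the \emph{type}, which equals $\Lambda_i$ with probability $9/16$.
Also draw a uniform \emph{tag} from $Q/2$ possibilities.
The cell is a two-letter string $\lt{yz}$ whose letters are private to its position, type and tag.

\paragraph{Auxiliary words.}
A \emph{unit} is a possible value of a payoff cell, or of the spacer just before one.
Since $\Lambda$ is uniform, each unit appears in the main word with probability exactly $1/Q$.
Each unit has the \emph{prescribed} strings below, where $\lt v$ and $\lt u$ are its neighboring junctions and $\lt h$ is an extra letter private to it.
\begin{center}
\begin{tabular}{lll}
\toprule
unit & private letters & prescribed strings\\
\midrule
spacer & $\lt p,\lt h$ & $\lt{up},\ \lt{pv},\ \lt{hpv}$\\
cell of type $+1$ & $\lt y,\lt z$ & $\lt{vy},\ \lt{vyz},\ \lt{vyzu}$\\
cell of type $-1$ & $\lt y,\lt z,\lt h$ & $\lt{vy},\ \lt{hvy},\ \lt{yz},\ \lt{zu}$\\
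\bottomrule
\end{tabular}
\end{center}
There are $13TQ/2$ prescribed strings in all.
Each payoff cell of the main word also has an \emph{order word}.
For type $+1$ it is $\lt{hpvy}$, with $\lt h$ and $\lt p$ from the preceding spacer.
For type $-1$ it is $\lt{hvyz}$.

A \emph{sample} consists of a main word, its $T$ order words, and four copies of each prescribed string of each unit appearing in the main word.
The expected number of these copies is $26T$.
Every sample has between $T$ and $100T$ letters.

The corpus lists all samples with multiplicities proportional to their probabilities.
These probabilities have a common denominator $n^{O(T)}$, so the corpus can be written in time $n^{O(2^b)}$.
Its words have length $O(2^b)$.
The budget is
\[
M=13TQ/2+12T_0Q=\Theta(n/b).
\]
The \emph{cost} of a sequence is its expected token count on a sample.
Let $L_0$ be the number of listed samples times
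\[
c_0=\tfrac{61}{2}T-\tfrac1{32}T+4T_0.
\]

\subsubsection*{Satisfiable Formulas}

Let $x$ satisfy the formula.
At the test position $(j,\omega)$, call an address \emph{selected} if it belongs to a block of color $j$ on which $x$ equals $\omega$.
For a short block, we pad its assignment with $+1$.
List the merges position by position, from left to right, as follows.
\begin{itemize}
\item At a spacer position, for each letter $\lt p$, use $[\lt u,\lt p]$ and then $[\lt p,\lt v]$. If $\lt p$ is a unit, add $[\lt h,[\lt p,\lt v]]$.
\item At a payoff position, build the prescribed strings of each unit in the listed order.
\item At a test position, use in turn:
all $[\lt v,\lt a_\alpha]$;
all $[\lt a_\alpha,\lt o]$;
the selected $[[\lt a_\alpha,\lt o],\lt c_\beta]$;
all $[\lt o,\lt c_\beta]$;
the selected $[[\lt v,\lt a_\alpha],[\lt o,\lt c_\beta]]$, each followed by its merge with $\lt u$;
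and all $[\lt c_\beta,\lt u]$.
\end{itemize}
Besides one merge per prescribed string, this uses at most $2QT_0+8rT_0+3k\le12T_0Q$ merges.
Each prescribed string becomes one token, and each order word becomes two.

In the main word, say that a cell is entered in state $+1$ if its left junction is still unmerged when its merges begin, and in state $-1$ otherwise.
The first state is $\xi$.
A spacer takes $\lt u$ if it can, and otherwise takes $\lt v$.
So the next state is $+1$ exactly when the cell leaves its right junction unmerged.
The tokens formed in a cell are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
cell & state $+1$ & state $-1$ & next state\\
\midrule
test, not selected & $\lt{va}\mid\lt{oc}$ & $\lt{ao}\mid\lt{cu}$ & same\\
test, selected & $\lt{vaocu}$ & $\lt{aoc}$ & flipped\\
payoff, type $+1$ & $\lt{vyzu}$ & $\lt y\mid\lt z$ & flipped\\
payoff, type $-1$ & $\lt{vy}\mid\lt{zu}$ & $\lt{yz}$ & flipped\\
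\bottomrule
\end{tabular}
\end{center}

A variable $v\in S$ causes one flip if $x_v=-1$, and none otherwise.
Hence payoff cell $i$ is entered in the state $s=(-1)^{i-T_0-1}\xi\prod_{v\in S}x_v$.
It forms $(3-\tau_is)/2$ tokens.
By \eqref{eq:test}, $\E[\tau_is]=\frac18\cdot\frac12$.
Each spacer accounts for one token, and every junction except possibly the last is absorbed.
The cost is therefore at most
\[
26T+2T+T+\bigl(\tfrac32-\tfrac1{32}\bigr)T+3T_0+1\le c_0.
\]
This proves part (1).

\subsubsection*{Arbitrary Merge Sequences}

Let $\bmu$ be any sequence of at most $M+Q$ merges, with repetitions removed.
We bound its cost from below in five steps.

\paragraph{Step 1: tokens rarely cross junctions.}
A \emph{crossing} is a three-letter substring of a possible main word whose middle letter is a junction.
Its outer letters are a spacer and an end letter of a cell, and these are independent.

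Any given end letter appears with probability $O(1/r)$.
This is immediate for payoff letters and for indices above $r$.
An index at most $r$ is shared by at most $r$ blocks, whose variables occur in at most $rbD$ of the $m\ge n/3$ clauses.
Since $r^2=O(n/b)$, the bound holds here too.
So each crossing appears with probability $O(1/(Qr))$.

The first token of a word to contain a crossing has it in neither child, so the crossing covers the seam.
Each merge has at most two such crossings.
The auxiliary words of a sample contain only crossings of its main word.
Thus the probability that any token of the sample contains a crossing is $O(M/(Qr))=O(T/r)=o(1)$.

Delete all merges whose yield contains a crossing or occurs in no word.
The sequence stays valid, and its cost changes by $o(T)$.
From now on, $\bmu$ denotes the reduced sequence.
A junction can join a token on one side only, and no merge contains private letters of two units.

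\paragraph{Step 2: most units have their prescribed vocabulary.}
Call a unit \emph{intact} if the yields of the merges containing any of its private letters are exactly its prescribed strings.
Let $Z$ be the number of prescribed strings that are not yields.
The copies of prescribed strings then contribute at least $26T+4Z/Q$ to the cost.

At least $13TQ/2-Z$ merges have prescribed yields, so at most $13T_0Q+Z$ merges have other yields.
Hence at most $13T_0Q+2Z$ units are not intact.
The expected number of these in the main word is at most $13T_0+2Z/Q$.

\paragraph{Step 3: a spacer passes on one bit.}
Call a spacer letter \emph{leftward} if $[\lt u,\lt p]$ occurs in $\bmu$ and $[\lt p,\lt v]$ does not occur before it.
Define $s_i=+1$ if $\lt p_i$ is leftward and $[\lt u_i,\lt p_i]$ fires in the main word.
Otherwise define $s_i=-1$.

Fix all spacer letters.
Then $s_0$ is a function of $\xi$.
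We claim that $s_i$ is a function of $s_{i-1}$ and $C_i$.
This is clear if $\lt p_i$ is not leftward.
If it is, then $\lt p_i$ stays unmerged until the step $[\lt u_i,\lt p_i]$, and $s_i$ records whether $\lt u_i$ is unmerged at that step.
Before that step, nothing to the right affects the substring $\lt v_{i-1}C_i\lt u_i$.

The only influence from the left is a merge that attaches $\lt v_{i-1}$ to the token containing $\lt p_{i-1}$.
It therefore suffices to know that token for as long as $\lt v_{i-1}$ is unmerged.
If $\lt p_{i-1}$ is leftward, the token is $\lt p$ until the step $[\lt u,\lt p]$.
Afterwards it is $[\lt u,\lt p]$ or $\lt p$, according to $s_{i-1}$.
If $\lt p_{i-1}$ is not leftward, the token is $\lt p$ until the step $[\lt p,\lt v]$, after which $\lt v_{i-1}$ is no longer unmerged.
If there is no such step, the token is $\lt p$ throughout.
This proves the claim.

\paragraph{Step 4: a wrong bit costs a token.}
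For a payoff position $i$, let $W_i$ be the number of tokens in its order word plus the number of tokens of the main word that meet $C_i$.
We claim that, if $C_i$ and $\lt p_{i-1}$ are intact, then
\begin{equation}\label{eq:local}
W_i\ge2+(3-\tau_is_{i-1})/2.
\end{equation}
The order word is not a yield, so $W_i\ge3$, and $W_i\ge4$ if the order word has more than two tokens.
So suppose that it has exactly two tokens and that $s_{i-1}\ne\tau_i$.
We must show that $\lt y$ and $\lt z$ end in different tokens of the main word.

Let $\tau_i=+1$.
The only split of the order word into two tokens is $\lt{hpv}\mid\lt y$.
As $\lt{hp}$ is not a yield, $[\lt p,\lt v]$ fired there, so it precedes $[\lt v,\lt y]$.
In the main word, $s_{i-1}=-1$ implies that $\lt p$ is unmerged at the step $[\lt p,\lt v]$.
So is $\lt v$, since the cell can take it only through $[\lt v,\lt y]$.
Thus $\lt v$ joins $\lt p$.
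Every yield containing both $\lt y$ and $\lt z$ contains $\lt v$, so these letters stay apart.

Let $\tau_i=-1$.
The only split is $\lt{hvy}\mid\lt z$.
As $\lt{hv}$ is not a yield, $[\lt v,\lt y]$ fired there, so it precedes $[\lt y,\lt z]$.
In the main word, $s_{i-1}=+1$ means that $\lt p$ joins $\lt u$.
Since $\lt{upv}$ is not a yield, the spacer never takes $\lt v$.
Thus $[\lt v,\lt y]$ fires.
The only yield containing both $\lt y$ and $\lt z$ is $\lt{yz}$, so again they stay apart.
This proves \eqref{eq:local}.

In all cases $W_i\ge2$.
So a unit that is not intact lowers the bound \eqref{eq:local} by at most $2$, at one position.
The $T$ spacers before payoff cells contribute $T$ further tokens.
When we add the contributions from Step 2, the terms in $Z$ cancel.
The cost of the original sequence is therefore at least
\begin{equation}\label{eq:cost}
\tfrac{61}{2}T-\tfrac12\sum_{i>T_0}\E[\tau_is_{i-1}]-26T_0-o(T).
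\end{equation}

\paragraph{Step 5: the bit predicts no better than an assignment.}
Throughout this step we condition on all spacer letters.
Every map between signs is affine.
So $s_0=A_0\xi+B_0$, and the test cells of color $j$ together act as $s\mapsto A_js+B_j$.
Here $A_0$ and $B_0$ are constants, $A_j$ and $B_j$ depend only on those cells, and all lie in $\{0,\pm1\}$.
The sign $\xi$ is independent of $\theta$ and of the test cells, so
\[
\E[\Lambda s_{T_0}]=A_0\,\E\Bigl[\theta\prod_{j=1}^{\chi}A_j\Bigr].
\]

Given $(S,\theta)$, the $A_j$ are independent.
The conditional mean of $A_j$ is a number $f(v)$ if $S$ contains the variable $v$ of color $j$, and a number $f_j$ if $S$ contains no variable of that color.
All these numbers lie in $[-1,1]$, and the last expectation is multilinear in them.
Its absolute value is therefore largest when they are all signs.
In that case, put $x_v=f(v)f_j$ for each variable $v$ of color $j$.
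The expectation becomes $\pm\E[\theta\prod_{v\in S}x_v]$.
By \eqref{eq:test},
\begin{equation}\label{eq:start}
|\E[\Lambda s_{T_0}]|\le|A_0|\max_x\sat(x)/2.
\end{equation}

Suppose that the right-hand side of \eqref{eq:start} is at most $(1-\delta)/2$.
By Step 3, $s_{i-1}$ depends only on $\xi$ and the earlier cells.
So given $\Lambda$, it is independent of the payoff cell $C_i$.
Lemma~\ref{lem:memory} applies with $\gamma=\pm1/8$.
Since $1/4\le(1-\delta)/2$, induction gives $|\E[\Lambda s_{i-1}]|\le(1-\delta)/2$ for all $i>T_0$.
Hence
\begin{equation}\label{eq:corr}
\E[\tau_is_{i-1}]=\tfrac18\E[\Lambda_is_{i-1}]\le(1-\delta)/16.
\end{equation}

\paragraph{Parts (2) and (3).}
If \eqref{eq:corr} holds for every choice of spacers, then by \eqref{eq:cost} the cost is at least
\[
c_0+\delta T/32-30T_0-o(T)\ge c_0+\delta T/64
\]
for large $n$.
A sample has at most $100T$ letters, so the token count is at least $L_0+\eps_1N$, with $\eps_1=\delta/6400$.

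If the formula is $\delta$-far, the right-hand side of \eqref{eq:start} is always at most $(1-\delta)/2$.
This proves part (2).

For part (3), let $\bnu$ consist of the $Q$ merges $[\lt p_0,\lt v_0]$.
It makes exactly one replacement per sample, so $0<\kappa_X(\bnu)\le N/T\le2^{-b}N$.
For any $\bmu$ of length at most $M$, the sequence $\bnu\bmu$ has at most $M+Q$ merges, and none of the letters $\lt p_0$ is leftward in it.
Thus $s_0$ is constant and $A_0=0$.
The right-hand side of \eqref{eq:start} vanishes, and the same bound follows.
\qed

\end{document}
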